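# A Short Proof of the Bounds for Balanced Tuning of Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced tuning changes the odds of several parameters of a classifier by a common factor $\alpha$, each either upwards or downwards. Bolt and van der Gaag showed that the odds of any output then change by a factor of at most $\alpha^{s+2t}$, where $s$ probability tables contain one tuned parameter and $t$ tables contain more. We prove this result in a few lines, by comparing two joint value assignments and summing. The proof needs no sensitivity functions, treats full and partial instances alike, and applies to any Bayesian network. We further show that the exponent cannot be lowered.

## 1 Introduction

A multi-dimensional Bayesian network classifier (MDC) assigns values to several class variables at once, given observations for its feature variables. If its output disagrees with expert knowledge, its parameters can be tuned. For this purpose Bolt and van der Gaag [2] proposed balanced adjustment, in which the tuned parameters are tied by their odds ratios. Their main result, Proposition 3 of [2], bounds the effect of such an adjustment on all output probabilities.

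The proof in [2] has four stages. It builds on a closed form for the classifier's higher-order sensitivity function, and bounds the resulting quotient of sums for one full instance by tracking which parameters cancel. It then transfers the bound to the other full instances, and finally averages to reach partial instances. The last stage is incomplete, because the weights of the average also change upon tuning.

In this paper, we replace these stages by a single inequality between the probabilities of two joint assignments, which gives the bound when summed. The underlying idea, that ratios of joint probabilities control all conditional odds, is due to Chan and Darwiche [6]. We do not rely on any of their results, however: the only property of Bayesian networks that we use is the defining factorisation.

Section 2 fixes notation and the convention for co-variation. In Sect. 3 we recover the sensitivity function of [2], and in Sect. 4, which is independent of Sect. 3, we give the main result and its optimality. Section 5 presents examples, and our conclusions follow in Sect. 6. All proofs are in the appendix.

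## 2 Preliminaries

We recall the networks under study and the way in which their parameters are adjusted.

### 2.1 Bayesian Networks and Multi-dimensional Classifiers

A Bayesian network over finite-valued variables $\mathbf V=\{V_1,\ldots,V_m\}$ has an acyclic digraph and one probability table per variable. The table of $V_i$ lists a distribution over $V_i$ for each assignment to its parents $\pi_{V_i}$, and its entries are called parameters. The probability of a joint assignment $\mathbf v$ is the product of one parameter from each table:

$$\Pr(\mathbf v)=\prod_{i=1}^m \Pr(v_i\mid \pi_{V_i}), \tag{1}$$

with all values taken from $\mathbf v$. The symbols $\sim$ and $\nsim$ denote compatibility and incompatibility with an assignment.

In a classifier $MDC(\mathbf C,\mathbf F)$, the variables are divided into class variables $\mathbf C$, which have no parents, and feature variables $\mathbf F$. Its outputs are the probabilities $\Pr(\mathbf c\mid\mathbf g)$, with $\mathbf g$ an assignment to some $\mathbf G\subseteq\mathbf F$. Their odds are

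$$O(\mathbf c\mid\mathbf g)=\frac{\Pr(\mathbf c\mid\mathbf g)}{1-\Pr(\mathbf c\mid\mathbf g)}=\frac{\Pr(\mathbf C=\mathbf c,\ \mathbf g)}{\Pr(\mathbf C\neq\mathbf c,\ \mathbf g)}. \tag{2}$$

A superscript $o$ marks a quantity before tuning; quantities without it refer to the tuned network.

### 2.2 Balanced Adjustment and Co-variation

Let $\mathbf x$ be a set of parameters to be tuned, with original and new values strictly between 0 and 1. Following [2], the adjustment is *balanced* with ratio $\alpha\geq1$ if

$$\frac{x\cdot(1-x^o)}{x^o\cdot(1-x)}\in\{\alpha,\,1/\alpha\}\qquad\text{for all }x\in\mathbf x. \tag{3}$$

Every distribution must still sum to 1 afterwards. We assume *proportional co-variation*: a parameter outside $\mathbf x$ either keeps its value or is multiplied by $(1-x)/(1-x^o)$, for a parameter $x\in\mathbf x$ from its own distribution. Tuning thus scales each parameter by a positive *multiplier*, which is one of

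$$\frac{x}{x^o},\qquad 1,\qquad \frac{1-x}{1-x^o}, \tag{4}$$

with $x\in\mathbf x$ from the same table.

This convention is automatic for binary variables. It also permits several tuned parameters in one distribution, provided that all changed parameters of that distribution are in $\mathbf x$. The statement of Proposition 3 in [2] leaves co-variation implicit, but its proof uses exactly the multipliers (4). We show in Sect. 5 that the statement is false if the convention is dropped.

## 3 The $n$-way Sensitivity Function

The argument in [2] starts from the following formula, which is Proposition 1 of that paper.

**Proposition 1.** *Let $\mathbf f$ be a full instance for $MDC(\mathbf C,\mathbf F)$, and let $x_1,\ldots,x_n$ be all parameters compatible with $\mathbf f$, with positive original values. For any new values with $\Pr(\mathbf f)>0$ and any $\mathbf c$,*

$$\Pr(\mathbf c\mid\mathbf f)=\frac{\Pr^o(\mathbf c\mid\mathbf f)\cdot\prod_{x_i\sim\mathbf c}x_i\cdot\prod_{x_j\nsim\mathbf c}x_j^o}{\sum_{\mathbf c^*}\Big(\Pr^o(\mathbf c^*\mid\mathbf f)\cdot\prod_{x_i\sim\mathbf c^*}x_i\cdot\prod_{x_j\nsim\mathbf c^*}x_j^o\Big)}.$$

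The right-hand side is just $\Pr(\mathbf c,\mathbf f)/\Pr(\mathbf f)$, with numerator and denominator multiplied by the same constant. We therefore lose nothing by working with joint probabilities directly, and will not use the formula again.

## 4 Bounds for Balanced Tuning

We now state the main result, which is Proposition 3 of [2].

**Proposition 2.** *Let the parameters $\mathbf x$ of $MDC(\mathbf C,\mathbf F)$ undergo a balanced adjustment with ratio $\alpha\geq1$, as in Sect. 2.2. Suppose that $s$ tables contain exactly one parameter from $\mathbf x$ and that $t$ tables contain at least two, and let $k=s+2t$. Then, for every $\mathbf G\subseteq\mathbf F$ and all $\mathbf c,\mathbf g$ with $0<\Pr^o(\mathbf c\mid\mathbf g)<1$,*

$$\frac1{\alpha^k}\;\leq\;\frac{O(\mathbf c\mid\mathbf g)}{O^o(\mathbf c\mid\mathbf g)}\;\leq\;\alpha^k.$$

The condition on $\Pr^o(\mathbf c\mid\mathbf g)$ only ensures that the odds ratio is defined. Since all multipliers are positive, outputs equal to 0 or 1 do not change, and no other output attains these values.

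The proof gives somewhat more than is stated. It does not refer to the digraph, and so applies to any conditional probability in any Bayesian network. It requires only that the ratios in (3) lie in $[1/\alpha,\alpha]$. Finally, it involves only the parameters compatible with $\mathbf g$. In particular, if $\mathbf g$ is a full instance with which all tuned parameters are compatible, then the feature parameters may be co-varied by any scheme.

The question of tightening the bounds was raised in [2]. This cannot be done in terms of $\alpha$, $s$ and $t$ alone.

**Proposition 3.** *For all $\alpha\geq1$ and all integers $s,t\geq0$, the odds ratio in Proposition 2 has supremum $\alpha^k$ and infimum $1/\alpha^k$ over all classifiers, adjustments and outputs, even if all variables are binary.*

Apart from [2], the closest earlier work is that of Chan and Darwiche. They obtained the bound for a single parameter of a binary variable [4], and tied the parameters of one table by equal changes in log-odds [5]. They also bounded all changes in conditional odds by a distance between the joint distributions [6]. Our summation step is the principle behind that bound, written in the cross-ratio form familiar from Hilbert's projective metric [1]. The same principle underlies the dynamic range used to analyse belief propagation [7].

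Proposition 2 could also be assembled from the odds bound of [6], the triangle inequality for the distance, and an evaluation of the distance for a single table (see [8]). That route still needs the comparison of multipliers with which our proof begins. Once the comparison is made, one product and one sum replace all three results. We note that Eq. (6) of [5], which equates the single-table distance with the largest change in log-odds, does not offer a shortcut. It would give the bound $\alpha$ for $s=0$ and $t=1$, whereas Proposition 3 shows that $\alpha^2$ is needed.

## 5 Tuning Some Example Classifiers

Our first example shows why we sum joint probabilities instead of averaging outputs. Consider the binary classifier $C\to H\to G$, with class variable $C$ and original parameters

$$\Pr(c)=\tfrac12,\quad \Pr(h\mid c)=\tfrac34,\quad \Pr(h\mid\bar c)=\tfrac14,\quad \Pr(g\mid h)=\Pr(g\mid\bar h)=\tfrac12.$$

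We raise $\Pr(g\mid h)$ to $\frac34$, so that $\alpha=3$ and $k=1$. Since $C$ and $G$ are independent given $H$, the output odds ratio equals 1 for every full instance. Yet $O(c\mid g)$ changes from 1 to $\frac{11}{16}\big/\frac{9}{16}=\frac{11}{9}$. A bound for all full instances therefore does not by itself carry over to partial instances, as the last stage of the proof in [2] supposes. Our proof covers $O(c\mid g)$ directly.

The next two examples show the need for the convention on co-variation. Both have a single three-valued class variable, $\mathbf G=\varnothing$ and $\alpha=\frac32$.

- In the prior $(\frac12,\frac25,\frac1{10})$, we tune the first parameter and lower the others by equal amounts, obtaining $(\frac35,\frac7{20},\frac1{20})$. Here $k=1$, but the odds ratio for the third class is $\frac9{19}<\frac23$.
- In the prior $(\frac13,\frac13,\frac13)$, we tune the first two parameters and let the third absorb both changes, obtaining $(\frac37,\frac37,\frac17)$. Here $k=2$, but the odds ratio for the third class is $\frac13<\frac49$.

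In both cases the multiplier of the third parameter is not of the form (4).

## 6 Conclusions

We derived the bounds for balanced tuning directly from the factorisation of a Bayesian network. The derivation explains the exponent: two multipliers from one table are within a factor $\alpha$ of each other if the table has one tuned parameter, and within $\alpha^2$ if it has several. The bounds do not depend on the topology of a classifier, and are the best possible in terms of $\alpha$, $s$ and $t$. Tighter bounds will have to use further information, such as the original values of the tuned parameters.

## Appendix

**Proof of Proposition 1.** By (1), we have $\Pr(\mathbf c,\mathbf f)=\prod_{x_i\sim\mathbf c}x_i$, and likewise for the original values. Hence

$$\Pr\nolimits^o(\mathbf c\mid\mathbf f)\cdot\prod_{x_j\nsim\mathbf c}x_j^o=\frac{x_1^o\cdots x_n^o}{\Pr^o(\mathbf f)}$$

is a positive constant $K$, independent of $\mathbf c$. The stated fraction thus has numerator $K\cdot\Pr(\mathbf c,\mathbf f)$ and denominator $K\cdot\Pr(\mathbf f)$. □

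**Proof of Proposition 2.** By (3), the two outer numbers in (4) have quotient $\alpha$ or $1/\alpha$. The number 1 lies between them, as $x$ and $1-x$ move in opposite directions. So in a table with one tuned parameter, any two multipliers have quotient at most $\alpha$. In a table with several, all multipliers lie in $[1/\alpha,\alpha]$, so any two have quotient at most $\alpha^2$. In the remaining tables all multipliers are 1.

Since (1) takes one parameter from each table, any two joint assignments $\mathbf v,\mathbf w\sim\mathbf g$ therefore satisfy

$$\Pr(\mathbf v)\cdot\Pr\nolimits^o(\mathbf w)\;\leq\;\alpha^{s+2t}\cdot\Pr\nolimits^o(\mathbf v)\cdot\Pr(\mathbf w).$$

Summing over all such pairs with $\mathbf v\sim\mathbf c$ and $\mathbf w\nsim\mathbf c$ gives

$$\Pr(\mathbf c,\mathbf g)\cdot\Pr\nolimits^o(\mathbf C\neq\mathbf c,\ \mathbf g)\;\leq\;\alpha^{k}\cdot\Pr\nolimits^o(\mathbf c,\mathbf g)\cdot\Pr(\mathbf C\neq\mathbf c,\ \mathbf g),$$

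which by (2) is the upper bound. Summing over $\mathbf v\nsim\mathbf c$ and $\mathbf w\sim\mathbf c$ instead gives the lower bound. □

**Proof of Proposition 3.** For $0<\varepsilon<1$, let $r=\alpha/(1+(\alpha-1)\varepsilon)$, so that the odds of $r\varepsilon$ are $\alpha$ times those of $\varepsilon$. Take a binary class variable $C$ and binary features $F_1,\ldots,F_{s+t}$, each with $C$ as its only parent. For every $i$, tune $\Pr(f_i\mid c)$ from $\varepsilon$ to $r\varepsilon$. For $i>s$, also tune $\Pr(f_i\mid\bar c)$ from $r\varepsilon$ to $\varepsilon$. Let all other distributions be uniform.

This adjustment is balanced with ratio $\alpha$, and has the prescribed $s$ and $t$. For $\mathbf f=f_1\cdots f_{s+t}$, it multiplies $\Pr(c,\mathbf f)$ by $r^{s+t}$ and $\Pr(\bar c,\mathbf f)$ by $r^{-t}$. The odds ratios for $c$ and $\bar c$ given $\mathbf f$ are thus $r^k$ and $r^{-k}$. As $\varepsilon\to0$, these tend to the bounds of Proposition 2. □
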